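# Least Squares Is Optimal for Minimax Regret over Large Weight Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Minimax Regret Optimization (MRO), where a predictor is judged by its largest excess risk over a class $\mathcal W$ of reweightings of the training distribution. The method of Agarwal and Zhang (2022) pays $\ln|\mathcal W|$ in samples and $|\mathcal W|$ in running time, and they leave open whether large classes can be handled more cheaply. We settle this for linear regression with weights bounded by $B$. Least squares, which never looks at $\mathcal W$, is within a factor $(1+\sqrt B)^2$ of the minimax regret. Our main result is that *no polynomial-time algorithm attains a smaller factor* unless $\mathrm{NP}=\mathrm{RP}$. This holds even for covariate shifts described by explicit linear inequalities, where Distributionally Robust Optimization (DRO) is a tractable convex program. The same factor is also the exact threshold below which every estimator must pay for $\ln|\mathcal W|$. For the scaled variant of MRO, both thresholds equal $4$. For general convex classes, no constant factor is attainable in polynomial time.

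## 1 Introduction

A model trained on one population is often used on another. A common precaution is to specify a family of plausible test distributions and to protect against all of them. DRO does so by minimizing the largest risk in the family (Duchi and Namkoong, 2021). Agarwal and Zhang (2022) observed that the noisiest member of the family can dominate this criterion, and proposed to minimize the largest *regret* instead. Given a training distribution $P_0$, a function class $\mathcal F$ and a class $\mathcal W$ of importance weights, their benchmark is

$$
\mathrm{Regret}_\star=\inf_{f\in\mathcal F}\sup_{w\in\mathcal W}\mathrm{Regret}_w(f),\qquad \mathrm{Regret}_w(f)=R_w(f)-\inf_{f'\in\mathcal F}R_w(f'),
$$

where $R_w$ is the risk under $w\,dP_0$. For squared loss, a convex class of complexity $d_{\mathcal F}$ and weights bounded by $B$, they show that with high probability the worst-case regret of empirical MRO is at most

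$$
\mathrm{Regret}_\star+O\big(\sqrt{\mathrm{Regret}_\star\,\epsilon_n}+\epsilon_n\big),\qquad \epsilon_n=B(d_{\mathcal F}+\ln|\mathcal W|)/n. \tag{1}
$$

Their algorithm takes time linear in $|\mathcal W|$. They suspect that the term $\ln|\mathcal W|$ is necessary (their Section 3), and they ask for an efficient way to handle large discrete classes (their Section 6).

In this paper, we ask which multiple of $\mathrm{Regret}_\star$ can still be guaranteed when one of these two costs is unaffordable. There is reason to hope for a good algorithm, since DRO with a convex loss only needs to maximize linear functions over $\mathcal W$. We show that this hope fails for MRO. Under either restriction, the best worst-case factor is obtained by ignoring $\mathcal W$.

**Our contributions.** The first three results concern linear regression and hold for every $B>1$.

1. We observe that least squares on $P_0$ attains the factor $(1+\sqrt B)^2$, with a statistical error that does not involve $\mathcal W$ (Theorem 1). For the scaled objective (SMRO) of Agarwal and Zhang, it attains the factor $4$.

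2. We show that any smaller factor forces an additive error of order at least $\min\{1,\ln|\mathcal W|/n\}$, for every estimator (Theorem 2). The example has one parameter and uses only covariate shift.

3. Our main result is that any smaller factor is NP-hard to attain under randomized reductions, even when $P_0$ is known (Theorem 3). In the hard instances, both weighted empirical risk minimization (ERM) and linear optimization over $\mathcal W$ take polynomial time.

4. For general convex classes, which (1) also covers, we show that every constant factor is hard in the same sense (Theorem 5).

### 1.1 Related Work

Minimax regret has a long history in optimization. For linear costs with interval uncertainty, the problem is strongly NP-hard (Averbakh and Lebedev, 2005), while optimizing for the midpoint scenario loses a factor of at most $2$ (Kasperski and Zieliński, 2006). A recent preprint studies inapproximability in that model (arXiv:2612.24935). Our Theorem 1 is an elementary bound in the spirit of the midpoint rule. For Wasserstein balls, Bitar (2024) and Fiechtner and Blanchet (2025) study the complexity of worst-case regret, and the latter prove that evaluating it is NP-hard. Nietert and Kuhn (2026) compare ERM, DRO and MRO for linear regression over such balls, and Mo et al. (2024) treat an explicit list of groups. We know of no earlier tight approximation threshold for MRO over importance weights.

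On the statistical side, the closest work is that of Amortila, Cao and Krishnamurthy (2024). They show that ERM can amplify sup-norm misspecification by the density ratio, and they give an estimator that avoids this. Their benchmark can be far larger than $\mathrm{Regret}_\star$. Relative to $\mathrm{Regret}_\star$, we find that the amplification cannot be reduced at all. Lower bounds for related problems are given by Duchi, Hashimoto and Namkoong (2023) for worst-case risk under covariate shift, and by Hanashiro, Shetty and Jaillet (2026) for multi-distribution classification. Theorem 2 uses the standard second-moment method for mixtures (Ingster and Suslina, 2003).

Our reduction starts from the isolation theorem of Valiant and Vazirani (1986) and the smooth, strong probabilistically checkable proofs (PCPs) of Paradise (2021). Friggstad, Khodamoradi and Salavatipour (2019) proposed using such PCPs to obtain hard instances with a stable optimum. We apply a lift in the style of Sherali and Adams (1990), and analyze it by a telescoping argument reminiscent of correlation rounding (Barak, Raghavendra and Steurer, 2011). Maximizing the Euclidean norm over a polytope is already known to be hard within any constant (Brieden, 2002). Our Lemma 4 adds what MRO requires, which is control of *every* point of the polytope in the satisfiable case.

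## 2 Setting

Samples $z=(x,y)$ are drawn from $P_0$, with $|y|\le1$. A weight is a function $w\ge0$ with $\mathbb E_{P_0}[w]=1$. It is a *covariate shift* if it depends only on $x$. We write

$$
R_w(f)=\mathbb E_{P_0}[w(z)(f(x)-y)^2],\qquad \|f\|_w^2=\mathbb E_{P_0}[w(z)f(x)^2],\qquad B_w=\sup_z w(z).
$$

Like Agarwal and Zhang, we count $P_0$ among the test distributions.

**Assumption 1 (Bounded weights).** The class $\mathcal W$ contains the constant weight $\mathbf 1$, and $B_w\le B$ for all $w\in\mathcal W$.

**Assumption 2 (Linear regression).** $\mathcal F=\{x\mapsto\beta^\top\phi(x):\beta\in\Theta\}$ for a compact convex set $\Theta\subset\mathbb R^d$, and $|f|\le1$ for all $f\in\mathcal F$. For each $w\in\mathcal W$, the set $\Theta$ contains a minimizer of $R_w$ over all of $\mathbb R^d$. We denote the corresponding function by $f_w$.

Assumption 2 allows the model to be misspecified. By the normal equations, it gives

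$$
\mathrm{Regret}_w(f)=\|f-f_w\|_w^2\qquad\text{for all } f\in\mathcal F. \tag{2}
$$

**Two objectives.** For $s\in\{0,1\}$, define

$$
J_s(f)=\sup_{w\in\mathcal W}\frac{\mathrm{Regret}_w(f)}{B_w^{\,s}},\qquad J_s^\star=\inf_{f\in\mathcal F}J_s(f),\qquad \kappa_s=\big(1+B^{(1-s)/2}\big)^2 .
$$

Thus $J_0$ is the MRO objective, with $\kappa_0=(1+\sqrt B)^2$. Similarly, $J_1$ is the SMRO objective for squared loss, with $\kappa_1=4$. Both of our tight lower bounds are built from the following calculation.

**Example 1 (Two test distributions).** Let $B>1$ and $1\le\kappa<\kappa_s$. By taking a rational $g$ slightly below $B^{(1-s)/2}$, we can arrange that

$$
(1+g)^2>\kappa,\qquad b:=g^2B^s\in(1,B).\qquad\text{We set}\quad c:=1+1/g,\quad \theta:=1-b/B. \tag{3}
$$

Suppose a scalar parameter $\beta$ has regret $\beta^2$ under $P_0$, and regret $b(\beta-c)^2$ under a second weight with $B_w=B$. Then $J_s(\beta)=\max\{\beta^2,g^2(\beta-c)^2\}$. Its minimum is $1$, attained at $\beta=1$. Least squares chooses $\beta=0$ and pays $(1+g)^2$.

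To improve on least squares here, one must know in which direction to move. Theorem 2 hides that direction statistically, and Theorem 3 hides it computationally.

## 3 A Regret Bound for Least Squares

We start with the guarantee that the later sections show to be optimal.

**Theorem 1.** *Under Assumptions 1 and 2, every $f\in\mathcal F$ satisfies*

$$
\sqrt{J_s(f)}\le\sqrt{\kappa_sJ_s^\star}+\sqrt{B^{1-s}\,\mathrm{Regret}_{\mathbf 1}(f)}.
$$

*In particular, $J_s(f_{\mathbf 1})\le\kappa_sJ_s^\star$.*

*Proof.* Fix $f'\in\mathcal F$ and $w\in\mathcal W$. By (2), the triangle inequality and $\|\cdot\|_w\le\sqrt{B_w}\|\cdot\|_{\mathbf 1}$,

$$
\begin{aligned}
\sqrt{\mathrm{Regret}_w(f)}&\le\sqrt{B_w}\,\big(\|f-f_{\mathbf 1}\|_{\mathbf 1}+\|f_{\mathbf 1}-f'\|_{\mathbf 1}\big)+\|f'-f_w\|_w\\
&\le\sqrt{B_w}\,\Big(\sqrt{\mathrm{Regret}_{\mathbf 1}(f)}+\sqrt{J_s(f')}\Big)+\sqrt{B_w^{\,s}J_s(f')}.
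\end{aligned}
$$

Divide by $B_w^{s/2}$, then take the supremum over $w$ and the infimum over $f'$. ∎

**Finite samples.** Let $\hat f_{\mathrm{ERM}}$ be the least squares fit over $\mathcal F$ to $n\ge2$ samples. The standard fast rate, which is (1) with $\mathcal W=\{\mathbf 1\}$, gives $\mathbb E\,\mathrm{Regret}_{\mathbf 1}(\hat f_{\mathrm{ERM}})=O(d\ln n/n)$. Hence, for every $\eta\in(0,1]$,

$$
\mathbb E\,J_s(\hat f_{\mathrm{ERM}})\le(1+\eta)\,\kappa_sJ_s^\star+O\Big(\frac{B^{1-s}d\ln n}{\eta\,n}\Big). \tag{4}
$$

This holds for weight classes of any size, finite or infinite.

## 4 The Statistical Cost of Improving on Least Squares

The bound (1) has a better leading constant than (4), but it involves $\ln|\mathcal W|$. We now show that any improvement on $\kappa_s$ has this cost.

**Theorem 2.** *Fix $B>1$, $s\in\{0,1\}$ and $1\le\kappa<\kappa_s$. There are constants $\gamma>0$ and $m_0$ such that the following holds whenever $n\ge1$, $m\ge m_0$ and*

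$$
0<r\le\gamma\min\{1,(\ln m)/n\}.
$$

*There exist a class $\mathcal F$ with $d=1$, a class $\mathcal W$ of $m+1$ covariate shifts, and finitely many training distributions, each satisfying Assumptions 1 and 2 with $J_s^\star=r$. Every estimator $\hat f$ based on $n$ samples has*

$$
\mathbb E\,J_s(\hat f)\ge\kappa J_s^\star
$$

*on at least one of them. The estimator may be randomized and need not take values in $\mathcal F$.*

**Dependence on the size of $\mathcal W$.** Consider guarantees of the form $\mathbb E\,J_s(\hat f)\le\kappa J_s^\star+\epsilon$. If $\kappa>\kappa_s$, then (4) gives a vanishing $\epsilon$ that does not depend on $\mathcal W$. If $\kappa<\kappa_s$, then Theorem 2, applied with a constant between $\kappa$ and $\kappa_s$, forces $\epsilon=\Omega(\min\{1,\ln|\mathcal W|/n\})$. For linear regression, the suspected dependence on $\ln|\mathcal W|$ is therefore necessary below $\kappa_s$ and unnecessary above it.

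*Sketch of the proof of Theorem 2.* Each example carries $m$ binary attributes, and each test distribution other than $P_0$ conditions on one of them. One unknown attribute produces the second distribution of Example 1, with an unknown sign. The others are irrelevant. Unless $nr$ is of order $\ln m$ or larger, the sample does not reveal the sign. Appendix A gives the full proof.

## 5 The Computational Cost of Improving on Least Squares

We now remove all statistical uncertainty. An *explicit instance* consists of a rational dataset $z_1,\dots,z_n$ and a list of rational linear inequalities that define a polytope of weight vectors in $\mathbb R^n$. We take $P_0$ to be uniform on the dataset and $\mathcal W$ to be the set of vertices of the polytope. Then $J_0$ is the empirical MRO objective. The class $\mathcal W$ is finite, and linear optimization over it is a linear program.

**Theorem 3.** *Fix a rational $B>1$, $s\in\{0,1\}$ and $1\le\kappa<\kappa_s$. There is a constant $\gamma>0$ with the following property. Suppose that a randomized polynomial-time algorithm, on every explicit instance satisfying Assumptions 1 and 2, returns with probability at least $1/2$ a linear predictor $\hat f$ such that*

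$$
J_s(\hat f)\le\kappa J_s^\star+\gamma .
$$

*Then $\mathrm{NP}=\mathrm{RP}$. This holds even if the instances are restricted to $\phi(x)=x$, $\Theta=[-1,1]^d$, covariate shifts, and labels that are a function of $x$.*

The proof is unchanged if $\mathcal W$ is the whole polytope. Repeating the dataset does not alter the problem, so the hardness persists when $n$ exceeds any fixed power of $d+\ln|\mathcal W|$.

**Comparison with DRO.** On an explicit instance, the largest risk is convex in $\beta$, and one linear program gives its value and a subgradient. The ellipsoid method therefore solves DRO to accuracy $\epsilon$ in time polynomial in the input size and $\ln(1/\epsilon)$. The difficulty of MRO comes entirely from subtracting $\inf_fR_w(f)$, which turns the inner problem into the maximization of a convex function of $w$.

**Evaluation and optimization.** Hardness of the inner maximization does not suffice for Theorem 3. Indeed, our construction shows that the *value* $J_s(f_{\mathbf 1})$ is hard to approximate within any constant, although $f_{\mathbf 1}$ is always a $\kappa_s$-approximate *solution*. We need a polytope in which a hidden weight is bad for least squares, while a single hidden predictor is good for all weights at once. The next lemma supplies it.

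For integers $N$ and $K$, let $\nu$ be the following distribution on tuples. Draw a length $k\in\{1,\dots,K\}$ with probability $1/(kH_K)$, where $H_K=\sum_{k\le K}1/k$. Then draw $u\in[N]^k$ uniformly. We consider vectors $\mu=(\mu_u(a))$ with one coordinate for each such tuple $u$ and each $a\in\{0,1\}^{|u|}$, and we set

$$
\langle\beta,\mu\rangle=\mathbb E_{u\sim\nu}\sum_a\beta_u(a)\mu_u(a),\qquad\|\mu\|^2=\langle\mu,\mu\rangle .
$$

**Lemma 4.** *For every $\epsilon>0$ there are an integer $K$ and a polynomial-time algorithm that maps a CNF formula $\varphi$ to an integer $N$ and a list of linear inequalities. These define a polytope $M$ of vectors with entries in $[0,1]$, such that $0\in M$ and the following hold.*

*(a) If $\varphi$ is unsatisfiable, then $\|\mu\|^2\le\epsilon$ for all $\mu\in M$.*

*(b) If $\varphi$ has exactly one satisfying assignment, then there are strings $a_u^\star$ such that the vector $\mu^\star_u(a)=\mathbb 1\{a=a_u^\star\}$ belongs to $M$, and*

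$$
\mathbb E_{u\sim\nu}\sum_{a\ne a_u^\star}\mu_u(a)^2\le\epsilon\qquad\text{for all }\mu\in M.
$$

*Sketch of the proof of Theorem 3.* We place a copy of Example 1 on each coordinate, and let $\mu_u(a)$ interpolate between its two distributions. In case (b), take $\mu^\star$ itself as the parameter. Each coordinate in its support contributes at most $1$ to the objective, by convexity. Every other coordinate contributes $O(\mu_u(a)^2)$, so the optimal value is at most $1+O(\epsilon)$. A parameter that beats the factor $(1+g)^2$ must then have bounded norm and a constant correlation with $\mu^\star$. A linear program detects this correlation, which is impossible in case (a). Appendix B gives the full proof.

## 6 General Convex Classes

The bound (1) requires only that $\mathcal F$ be convex, whereas Theorem 1 also uses the identity (2). Once the constraints defining $\mathcal F$ are allowed to be active, no efficient method has a guarantee like Theorem 1, however close $B$ is to $1$.

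**Theorem 5.** *Fix a rational $B>1$, $s\in\{0,1\}$ and any $\kappa\ge1$. Consider explicit instances satisfying Assumption 1, in which $\mathcal F$ is a class of linear predictors bounded by $1$ whose coefficients range over a product of Euclidean balls. There is a constant $\gamma>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds $\hat f\in\mathcal F$ with $J_s(\hat f)\le\kappa J_s^\star+\gamma$ with probability at least $1/2$ on every such instance.*

Weighted ERM and DRO remain tractable convex programs for these classes. The proof, in Appendix C, is a second application of Lemma 4.

## 7 Conclusion

For linear regression, $(1+\sqrt B)^2$ is the best factor that MRO admits over large weight classes, whether the limit is on running time or on the dependence of the sample size on $\mathcal W$. For SMRO, the corresponding factor is $4$. Plain least squares attains both.

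These are worst-case statements for fixed $B$, and they do not rule out better results for particular families such as divergence balls. They show that an improved algorithm must use more about $\mathcal W$ than the ability to optimize linear functions over it. Theorem 2 also relies on the covariate distribution being unknown, so it does not apply to a learner with unlimited unlabeled data.

## A Proof of Theorem 2

Take $g,b,c,\theta$ from (3). Set $D=B^2/(B-1)$, $\gamma=\theta^2/(4Dc^2)$ and $p=rc^2/\theta^2$. Since $1/D=(1/B)(1-1/B)$, the condition on $r$ gives

$$
p\le\min\{1/B,\,1-1/B\}\le1/2,\qquad 2pDn\le\tfrac12\ln m .
$$

**The instances.** Let $x=(v,\xi)\in\{0,1\}\times\{0,1\}^m$ and $\mathcal F=\{x\mapsto\beta v:|\beta|\le1\}$. Let $\mathcal W=\{\mathbf 1,w_1,\dots,w_m\}$, where $w_i(x)=B\xi_i$. For $j\in[m]$ and $\sigma\in\{\pm1\}$, define the training distribution $P_{j,\sigma}$ as follows.

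- The coordinates of $\xi$ are independent $\mathrm{Bernoulli}(1/B)$ variables, and $(v,y)$ depends on $\xi$ only through $\xi_j$.
- $\mathbb P(v=1,\xi_j=1)=p(1-\theta)$ and $\mathbb P(v=1,\xi_j=0)=p\theta$.
- If $v=0$, then $y=0$. If $v=1$, then $y\in\{\pm1\}$, with mean $\sigma\theta$ when $\xi_j=1$ and mean $-\sigma(1-\theta)$ when $\xi_j=0$.

Every weight has mean one. The law of $(v,y)$ does not depend on $(j,\sigma)$, because $v=1$ with probability $p$ and then $y$ is uniform on $\{\pm1\}$.

The weights $\mathbf 1$ and $w_i$ with $i\ne j$ preserve this law, so the regret under them is $p\beta^2$. Under $w_j$, the event $v=1$ has probability $Bp(1-\theta)=pb$, and the regression function is $\sigma\theta v$. Hence Assumptions 1 and 2 hold, and

$$
J_s(\beta)=p\max\{\beta^2,\ g^2(\beta-\sigma\theta)^2\}.
$$

The minimum is attained at $\beta=\sigma\theta/c$ and equals $p\theta^2/c^2=r$.

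Let $\xi'$ have the law of $\xi$ conditioned on $\xi_j=1$. The regression function under $w_j$ belongs to $\mathcal F$, so every predictor $h$, linear or not, satisfies

$$
J_s(h)\ge B^{-s}\,\mathrm{Regret}_{w_j}(h)\ge pg^2\,\mathbb E_{\xi'}\big(h(1,\xi')-\sigma\theta\big)^2. \tag{5}
$$

**The sign is hidden.** Fix $\sigma$. Let $\bar P$ be the product of the law of $(v,y)$ and the law of $\xi$, and let $L_j=dP_{j,\sigma}/d\bar P$. Then $L_j$ is a function of $(v,y,\xi_j)$. Under $\bar P$ and conditionally on $(v,y)$, the variables $L_1,\dots,L_m$ are independent with mean one. Thus $\mathbb E_{\bar P}[L_iL_j]=1$ for $i\ne j$.

Write $\psi(v,y)=P_{j,\sigma}(\xi_j=1\mid v,y)$. On the event $v=0$ we have $\psi=(1/B-p(1-\theta))/(1-p)$, so $|\psi-1/B|\le p/(1-p)$. It follows that

$$
\mathbb E_{\bar P}[L_j^2]=1+D\,\mathbb E_{\bar P}(\psi-1/B)^2\le1+D\Big(p+\frac{p^2}{1-p}\Big)\le1+2pD .
$$

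Let $Q_\sigma$ be the law of $(z_1,\dots,z_n,\xi')$ obtained by drawing $j$ uniformly, and then drawing the sample from $P_{j,\sigma}^n$ and $\xi'$ independently as above. Let $\bar Q$ be the law under which the sample comes from $\bar P^n$ and $\xi'$ is an independent, unconditioned copy of $\xi$. Then

$$
\frac{dQ_\sigma}{d\bar Q}=\frac1m\sum_{j=1}^mB\xi_j'\prod_{t=1}^nL_j(z_t).
$$

Under $\bar Q$, the product of two distinct summands has mean one, and the square of a summand has mean at most $B(1+2pD)^n\le B\sqrt m$. Hence $\chi^2(Q_\sigma\|\bar Q)\le B/\sqrt m$, and so $\mathrm{TV}(Q_\sigma,\bar Q)\le\frac12\sqrt B\,m^{-1/4}$.

**Completing the proof.** Let $T$ be $\hat f(1,\xi')$ clipped to $[-\theta,\theta]$. Clipping can only decrease the right side of (5), and it ensures that $(T-\sigma\theta)^2\in[0,4\theta^2]$. The law $\bar Q$ does not depend on $\sigma$, and $\frac12\sum_\sigma(T-\sigma\theta)^2\ge\theta^2$. Averaging (5) over $j$ and $\sigma$ therefore gives

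$$
\frac1{2m}\sum_{j,\sigma}\mathbb E_{P_{j,\sigma}^n}J_s(\hat f)\ \ge\ pg^2\theta^2\big(1-2\sqrt B\,m^{-1/4}\big)\ =\ (1+g)^2\big(1-2\sqrt B\,m^{-1/4}\big)\,r .
$$

Internal randomness of the estimator does not affect the total variation bound. Since $(1+g)^2>\kappa$, the right side is at least $\kappa r$ for all sufficiently large $m$. ∎

## B Proof of Theorem 3

We derive the theorem from Lemma 4, which is proved in Section B.1.

Valiant and Vazirani (1986) give a randomized polynomial-time map on CNF formulas with two properties. It preserves unsatisfiability, and it makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. To prove $\mathrm{NP}=\mathrm{RP}$, it therefore suffices to give a polynomial-time test that never accepts an unsatisfiable formula and accepts a uniquely satisfiable one with probability at least $1/2$.

**Constants.** Take $g,b,c,\theta$ from (3), all of which are now rational. Choose rationals $\kappa'$ and $\tau$, and then $\epsilon>0$, such that

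$$
\kappa<\kappa'<(1+g)^2,\qquad 0<\tau\le c-\sqrt{\kappa'}/g,\qquad \kappa(1+b^2c^2\epsilon)+\epsilon\le\kappa',\qquad \kappa'\epsilon<\tau^2. \tag{6}
$$

This is possible because $gc=1+g$. Apply Lemma 4 with this $\epsilon$ to the formula $\varphi$. Put $Z=\mathbb E_{u\sim\nu}2^{|u|}$, $\omega=\theta^2/(c^2BZ)$ and $\gamma=\omega\epsilon$. These three constants do not depend on $\varphi$.

**The instance.** There is one standard basis vector $e_{u,a}$ for each coordinate $(u,a)$. The table defines $P_0$, together with a weight $w_\mu$ for each $\mu\in M$.

| $x$ | $y$ | probability under $P_0$ | $w_\mu(x)$ |
|---|---|---|---|
| $e_{u,a}$ | $\theta$ | $(1-\theta)\nu(u)/(BZ)$ | $1+(B-1)\mu_u(a)$ |
| $-e_{u,a}$ | $1-\theta$ | $\theta\,\nu(u)/(BZ)$ | $1-\mu_u(a)$ |
| $0$ | $0$ | $1-1/B$ | determined by $\mathbb E_{P_0}[w_\mu]=1$ |

The two points of coordinate $(u,a)$ have total weighted mass $(1+(b-1)\mu_u(a))\,\nu(u)/(BZ)$. Summing over the coordinates gives a number in $[1/B,b/B]$, so $w_\mu(0)\in[0,1]$. Thus $w_\mu$ is a covariate shift, the vector $\mu=0$ gives the weight $\mathbf 1$, and

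$$
B_{w_\mu}=1+(B-1)\max_{u,a}\mu_u(a)\le B .
$$

The probabilities have a common denominator of size $O(N^K)$. So $P_0$ is uniform on a dataset of polynomial size, in which repeated points receive equal weights. The map $\mu\mapsto w_\mu$ is affine, with inverse $\mu_u(a)=1-w_\mu(-e_{u,a})$. Its image is therefore a polytope with an explicit description of polynomial size, whose vertices are the images of the vertices of $M$. Every $0/1$ vector in $M$ is a vertex. In particular $\mathbf 1\in\mathcal W$, and in case (b) also $w_{\mu^\star}\in\mathcal W$.

**The regrets.** Write a linear predictor as $h_\beta(x)=(\theta/c)\,\beta^\top x$. Expanding the square and using $B(1-\theta)=b$, we get

$$
R_{w_\mu}(h_\beta)=R_{w_\mu}(0)+\omega\,\mathbb E_u\sum_a\Big[\big(1+(b-1)\mu_u(a)\big)\beta_u(a)^2-2bc\,\mu_u(a)\beta_u(a)\Big]. \tag{7}
$$

The minimizing $\beta$ has entries $bc\mu_u(a)/(1+(b-1)\mu_u(a))\in[0,c]$. The coefficients of $f_{w_\mu}$ thus lie in $[0,\theta]$, and Assumption 2 holds with $\Theta=[-1,1]^d$. Completing the square gives

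$$
\mathrm{Regret}_{w_\mu}(h_\beta)=\omega\,\mathbb E_u\sum_a\rho\big(\beta_u(a),\mu_u(a)\big),\qquad
\rho(t,\lambda)=\frac{\big((1+(b-1)\lambda)t-bc\lambda\big)^2}{1+(b-1)\lambda}. \tag{8}
$$

As in Example 1, $\rho(t,0)=t^2$ and $\rho(t,1)=b(t-c)^2$. In particular, $\rho(1,0)=1$ and $\rho(1,1)=B^s$. The function $\rho(t,\cdot)$ is convex, being the square of an affine function divided by a positive affine function. For $\lambda\in[0,1]$, we conclude that

$$
\rho(1,\lambda)\le1+(B^s-1)\lambda,\qquad\rho(0,\lambda)\le b^2c^2\lambda^2. \tag{9}
$$

**The test.** Run the assumed algorithm and write its output as $h_{\hat\beta}$. Accept if and only if

$$
\|\hat\beta\|^2\le\kappa'\qquad\text{and}\qquad\max_{\mu\in M}\langle\hat\beta,\mu\rangle\ge\tau .
$$

The maximum is a linear program, so the test takes polynomial time.

Suppose first that $\varphi$ is unsatisfiable. If $\|\hat\beta\|^2\le\kappa'$, then Lemma 4(a) and Cauchy–Schwarz give $\langle\hat\beta,\mu\rangle\le\sqrt{\kappa'\epsilon}<\tau$ for all $\mu\in M$. So the test rejects, whatever the algorithm returns.

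Suppose now that $\varphi$ is uniquely satisfiable. By (8), (9) and Lemma 4(b), for every $\mu\in M$,

$$
\mathrm{Regret}_{w_\mu}(h_{\mu^\star})=\omega\,\mathbb E_u\Big[\rho\big(1,\mu_u(a_u^\star)\big)+\sum_{a\ne a_u^\star}\rho\big(0,\mu_u(a)\big)\Big]\le\omega\big(B_{w_\mu}^{\,s}+b^2c^2\epsilon\big).
$$

Since $h_{\mu^\star}\in\mathcal F$ and $B_{w_\mu}\ge1$, we obtain $J_s^\star\le\omega(1+b^2c^2\epsilon)$. By (6), with probability at least $1/2$ the output satisfies $J_s(h_{\hat\beta})\le\omega\kappa'$.

On this event, taking $\mu=0$ in (8) gives $\|\hat\beta\|^2\le\kappa'$. Next take $\mu=\mu^\star$, for which $B_{w_\mu}=B$. Keeping only the terms with $a=a_u^\star$ gives

$$
g^2\,\mathbb E_u\big(\hat\beta_u(a_u^\star)-c\big)^2\le\kappa'.
$$

By Jensen's inequality,

$$
\langle\hat\beta,\mu^\star\rangle=\mathbb E_u\,\hat\beta_u(a_u^\star)\ge c-\sqrt{\kappa'}/g\ge\tau .
$$

So the test accepts. ∎

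The claim about evaluation in Section 5 follows from the same formulas. Here $f_{\mathbf 1}=0$, and $J_s(0)$ is at most $\omega b^2c^2\epsilon$ in case (a) and at least $\omega(1+g)^2$ in case (b).

### B.1 Proof of Lemma 4

We use the main theorem of Paradise (2021): every NP relation has a smooth, strong canonical PCP with logarithmic randomness and a constant number of queries. Listing the verifier's checks puts it in the following form.

**Theorem 6 (Paradise, 2021).** *There are constants $q\in\mathbb N$ and $\alpha>0$, and a polynomial-time algorithm that maps a CNF formula $\varphi$ to a list of constraints on $N$ Boolean variables, with the following properties.*

1. *Each constraint involves at most $q$ variables, and each variable occurs in at most a $q/N$ fraction of the constraints.*
2. *If $\varphi$ is unsatisfiable, then every $\pi\in\{0,1\}^N$ violates at least an $\alpha$ fraction of the constraints.*
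3. *If $\varphi$ has exactly one satisfying assignment, then some $\pi^\star\in\{0,1\}^N$ satisfies all the constraints, and every $\pi\in\{0,1\}^N$ violates at least an $\alpha\|\pi-\pi^\star\|_1/N$ fraction of them.*

Put $C=1+q/\alpha$, and choose $K$ such that $H_K\ge C/\epsilon$.

**A linear relaxation.** Call $(I,\sigma)$ *forbidden* if some constraint has variable set $I$ and is violated by $\sigma\in\{0,1\}^I$. Let $Q$ be the set of $t\in[0,1]^N$ such that $\sum_{i\in I}|t_i-\sigma_i|\ge1$ for all forbidden $(I,\sigma)$. Define

$$
V(t)=\frac1N\sum_{i=1}^N2t_i(1-t_i).
$$

Given $t\in Q$, round it to a nearest $\pi\in\{0,1\}^N$. Then $|t_i-\pi_i|\le2t_i(1-t_i)$, so $\|t-\pi\|_1/N\le V(t)$. Every constraint violated by $\pi$ has $\sum_{i\in I}|t_i-\pi_i|\ge1$. Averaging over the constraints and using property 1, we see that $\pi$ violates at most a $qV(t)$ fraction of them. Properties 2 and 3, with the triangle inequality, now give

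$$
CV(t)\ \ge\
\begin{cases}
1&\text{in case (a)},\\
\|t-\pi^\star\|_1/N&\text{in case (b)},
\end{cases}
\qquad\text{for all }t\in Q. \tag{10}
$$

**The polytope.** We extend $\mu$ to the empty tuple by the abbreviation $\mu_\emptyset(\emptyset)=\mu_{(1)}(0)+\mu_{(1)}(1)$. Let $M$ consist of the nonnegative vectors that satisfy the following conditions.

- **(M1)** $\mu_\emptyset(\emptyset)\le1$.
- **(M2)** $\mu_u(a)$ is unchanged when the same permutation is applied to the entries of $u$ and of $a$.
- **(M3)** $\mu_{(u,i)}(a,0)+\mu_{(u,i)}(a,1)=\mu_u(a)$, for all $0\le|u|<K$, all $a$ and all $i\in[N]$.
- **(M4)** $\sum_{i\in I}\mu_{(u,i)}(a,1-\sigma_i)\ge\mu_u(a)$, for all $0\le|u|<K$, all $a$ and all forbidden $(I,\sigma)$.

Since $K$ and $q$ are constants, these are polynomially many linear conditions. Clearly $0\in M$, and (M1) and (M3) keep all entries in $[0,1]$. In case (b), set $a_u^\star=(\pi^\star_{u_1},\dots,\pi^\star_{u_k})$ for $u\in[N]^k$. The resulting $\mu^\star$ satisfies (M1)–(M3) directly. It satisfies (M4) because $\pi^\star$ differs from every forbidden pattern.

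**Telescoping.** Fix $\mu\in M$. Whenever $|u|<K$ and $\mu_u(a)>0$, define

$$
t^{u,a}_i=\mu_{(u,i)}(a,1)/\mu_u(a),\qquad i\in[N].
$$

Conditions (M3) and (M4) say that $t^{u,a}\in Q$. If $\mu_u(a)=0$, then all of its extensions vanish, and we omit such terms below.

For $0\le k\le K$, let $S_k=\mathbb E_{u\in[N]^k}\sum_a\mu_u(a)^2$, where $u$ is uniform. Since $1-t_i^2-(1-t_i)^2=2t_i(1-t_i)$, we have for $1\le k\le K$

$$
S_{k-1}-S_k=\mathbb E_{u\in[N]^{k-1}}\sum_a\mu_u(a)^2\,V(t^{u,a})\ \ge\ 0. \tag{11}
$$

In case (a), (10) and (11) give $S_k\le S_{k-1}\le C(S_{k-1}-S_k)$. As $S_0\le1$,

$$
\|\mu\|^2=\frac1{H_K}\sum_{k=1}^K\frac{S_k}k\le\frac C{H_K}\sum_{k=1}^K(S_{k-1}-S_k)\le\frac C{H_K}\le\epsilon .
$$

In case (b), let $T_k=\mathbb E_{u\in[N]^k}\sum_{a\ne a_u^\star}\mu_u(a)^2$. A string $a\ne a_u^\star$ differs from $a_u^\star$ in at least one of its $k$ positions. We take a union bound over that position. By (M2) and the uniformity of $u$, each position contributes as much as the last one. Therefore

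$$
\begin{aligned}
\frac{T_k}k&\le\mathbb E_{u\in[N]^{k-1}}\sum_a\frac1N\sum_{i=1}^N\mu_{(u,i)}(a,1-\pi_i^\star)^2\\
&=\mathbb E_{u\in[N]^{k-1}}\sum_a\mu_u(a)^2\,\frac1N\sum_{i=1}^N\big(t_i^{u,a}-\pi_i^\star\big)^2\\
&\le C\,(S_{k-1}-S_k).
\end{aligned}
$$

The last step uses $(t_i-\pi_i^\star)^2\le|t_i-\pi_i^\star|$, followed by (10) and (11). Summing over $k$ gives

$$
\mathbb E_{u\sim\nu}\sum_{a\ne a_u^\star}\mu_u(a)^2=\frac1{H_K}\sum_{k=1}^K\frac{T_k}k\le\frac C{H_K}\le\epsilon .
$$

This proves (b). ∎

## C Proof of Theorem 5

Since $J_1\le J_0\le BJ_1$ on $\mathcal F$ and $\kappa$ is arbitrary, it suffices to treat $s=0$. Fix a rational $b\in(1,B)$ and an integer $c\ge3\kappa+2$. Set $\theta=1-b/B$ and $\epsilon=1/c^2$.

Construct $M$, $P_0$, $\mathcal W$ and $\omega$ as in Appendix B with these values. The identity (7) still holds, because it uses only the relation $B(1-\theta)=b$. Take $\gamma=\omega b$ and

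$$
\mathcal F=\Big\{h_\beta:\ \sum_a\beta_u(a)^2\le1\ \text{ for every }u\Big\}.
$$

On this class, the quadratic part of (7) lies in $[0,\omega b]$. Hence, for all $h_\beta,h_{\beta'}\in\mathcal F$,

$$
\big|R_{w_\mu}(h_\beta)-R_{w_\mu}(h_{\beta'})-2\omega bc\,\langle\beta'-\beta,\mu\rangle\big|\le\omega b. \tag{12}
$$

Suppose that an algorithm with the stated guarantee exists. We run it, and accept if and only if its output $h_{\hat\beta}$ lies in $\mathcal F$ and $\max_{\mu\in M}\langle\hat\beta,\mu\rangle\ge1/2$.

If $\varphi$ is unsatisfiable and $h_{\hat\beta}\in\mathcal F$, then $\|\hat\beta\|\le1$. Lemma 4(a) then gives $\langle\hat\beta,\mu\rangle\le1/c<1/2$ for all $\mu\in M$, so the test rejects.

Suppose that $\varphi$ is uniquely satisfiable. For all $\mu\in M$ and $h_{\beta'}\in\mathcal F$, Cauchy–Schwarz, Jensen's inequality and Lemma 4(b) give

$$
\langle\beta'-\mu^\star,\mu\rangle\le\mathbb E_u\Big[\Big(\sum_a\mu_u(a)^2\Big)^{1/2}-\mu_u(a_u^\star)\Big]\le\mathbb E_u\Big(\sum_{a\ne a_u^\star}\mu_u(a)^2\Big)^{1/2}\le\frac1c .
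$$

By (12), $J_0^\star\le J_0(h_{\mu^\star})\le3\omega b$. Now apply (12) with $\beta=\hat\beta$ and $\beta'=\mu=\mu^\star$. With probability at least $1/2$,

$$
2\omega bc\,\big(1-\langle\hat\beta,\mu^\star\rangle\big)-\omega b\ \le\ J_0(h_{\hat\beta})\ \le\ (3\kappa+1)\,\omega b .
$$

Since $c\ge3\kappa+2$, this gives $\langle\hat\beta,\mu^\star\rangle\ge1/2$, and the test accepts. As in Appendix B, it follows that $\mathrm{NP}=\mathrm{RP}$. ∎
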